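# Risk Estimation after AIC and $C_p$ Selection in ANOVA Models: A Characterization of the Tree Order

Claude

*Autonomous unpublished manuscript*

ABSTRACT

We ask when the risk of a model *selected* by AIC or $C_p$ can be estimated without bias. The setting is normal ANOVA with a common unknown variance and a partial order on the means. The candidates are all models obtained by turning order inequalities into equalities. The risks are the Kullback–Leibler risk for AIC and the unnormalized prediction mean squared error for $C_p$. For a connected order with at least five residual degrees of freedom, we prove that each risk has an unbiased estimator if and only if the order is a tree order or its reverse. In that case we give the uniformly minimum-variance unbiased estimators (UMVUEs) explicitly. For $C_p$ and the faces of any polyhedral cone, the condition is that no two generators of the cone form an acute angle. For all-subsets $C_p$ in full-rank regression, it is that the design is orthogonal.

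*Key Words*: Order restriction, Tree ordering, AIC, $C_p$, UMVUE, Search degrees of freedom.

## 1. Introduction

Order restrictions on group means are a standard way to use prior knowledge in ANOVA (Robertson *et al.*, 1988). The tree ordering (TO) $\theta_1\le\theta_j$ $(j\ge2)$ compares several treatments with a control. Anraku (1999) observed that the usual AIC penalty is biased under an order restriction. For the TO, Inatsu (n.d.) derived an asymptotically unbiased criterion $\mathrm{AIC_{TO}}$, and a criterion $\mathrm{TO}C_p$ that is the UMVUE of the risk of each fixed candidate. Their penalties count the dimension of the face containing the estimate, as in the formulas of Meyer and Woodroofe (2000) and Kato (2009).

In practice a criterion is minimized, and its minimum is optimistic for the risk of the winner (Breiman, 1992). The selected estimator is discontinuous, so the formula of Stein (1981) does not apply. Tibshirani (2015) computed the missing *search degrees of freedom* for orthogonal regression. Mikkelsen and Hansen (2018) expressed them in general as a boundary integral, and Tibshirani and Rosset (2019) bounded them for $C_p$ selection. The exact expressions involve the unknown mean.

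The available estimators are biased for the original problem. Deledalle *et al.* (2013) smooth the jumps, and Mikkelsen and Hansen (2018) smooth the knots of a penalty path. Tian (2020) and Oliveira *et al.* (2021) obtain unbiasedness for a problem with added noise. These methods treat the variance as known. For a different target, the reward of a best-of-$N$ choice, Shah and Li (2026) determine when unbiased estimation is possible.

We ask whether a UMVUE of the risk still exists after selection, and for which orders. Take as candidates the faces of the order cone. For the TO, this means choosing which treatments equal the control. We prove that, among connected orders, the TO and its reverse are the only ones for which the risk after selection has an unbiased estimator. This holds for the prediction error after $C_p$ and, with at least five residual degrees of freedom, for the Kullback–Leibler risk after AIC. To our knowledge, neither the estimators nor the characterization were known.

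The reason is geometric. If the selected model jumps to one of another dimension, the location of the jump depends on the variance estimate, and averaging over that estimate smooths it. If two models of equal dimension change places, the location does not depend on the variance estimate, and no statistic can account for the jump. The TO has no exchanges of this second kind.

Section 2 defines the models and describes the selection paths. Sections 3 and 4 treat AIC and $C_p$. Section 5 classifies the orders and gives an example, and Section 6 concludes. The longer proofs are in the Appendices.

## 2. ANOVA model and selection under an order restriction

### 2.1. True and candidate models

Let $Y_{ij}\sim N(\theta_i,\sigma^2)$ be independent, for $1\le i\le k$ and $1\le j\le n_i$. Put $N=\sum n_i$ and $\nu=N-k\ge1$. The true $\theta\in\mathbb R^k$ need not satisfy any restriction. Let $X$ be the vector of group means and $S$ the within-group sum of squares.

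We give $\mathbb R^k$ the inner product $\langle x,y\rangle=\sum n_ix_iy_i$. All norms, projections and differential operators refer to it. Then
$$X\sim N(\theta,\sigma^2I),\qquad S\sim\sigma^2\chi^2_\nu \tag{2.1}$$
are independent, and $(X,S)$ is complete and sufficient. Sections 3 and 4 use only (2.1), so they also apply to linear regression.

The candidates form a finite family $\mathcal F$ of polyhedral cones. We always assume that all members have the same lineality space $L$, and that every non-empty face of a member is a member.

The main example is the family of faces of the cone $\{\theta:\theta_i\le\theta_j\text{ whenever }i\preceq j\}$ of a partial order $\preceq$. For the TO, the faces are
$$\{\theta:\ \theta_j=\theta_1\ (j\in J),\ \ \theta_j\ge\theta_1\ (j\notin J)\},\qquad 1\in J\subset\{1,\dots,k\}.$$

Let $\pi_F$ be the projection onto $F$, and put $r_F(x)=\|x-\pi_Fx\|^2$. The maximum likelihood estimators under $F$ are $\pi_FX$ and $\{S+r_F(X)\}/N$. Let $\hat m_F$ be the dimension of the smallest face of $F$ containing $\pi_FX$. For a constant $c>0$, we consider the criteria
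$$\mathrm{AIC}(F)=N\log\{S+r_F(X)\}+2\hat m_F,\qquad C_p(F)=r_F(X)+cS\,\hat m_F .$$
For the TO, the first ranks the candidates as $\mathrm{AIC_{TO}}$ does. With $c=2/(\nu-2)$ and $\nu\ge3$, the second ranks them as $\mathrm{TO}C_p$ does.

### 2.2. Notation and lemmas

The *generators* of $\mathcal F$ are the unit vectors $u_1,\dots,u_p\perp L$ with $L+\mathbb R_+u_j\in\mathcal F$. Put
$$\rho=\max_{i\ne j}\langle u_i,u_j\rangle,\qquad F_A=L+\mathrm{cone}\{u_j:j\in A\},$$
with $\rho=0$ if $p\le1$. Our positive results use the following condition.

**(O)** $\rho\le0$, and $F_A\in\mathcal F$ whenever $\{u_j:j\in A\}$ is linearly independent.

Pairwise non-acute vectors in an open half-space are linearly independent. Indeed, a linear relation gives a vector $w$ that is a non-negative combination of each of two disjoint subsets. Then $\|w\|^2\le0$, and the half-space condition forces all coefficients to vanish. Hence, for the faces of a single cone, (O) is equivalent to $\rho\le0$.

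Define
$$\Phi(x,\lambda)=\min_{F\in\mathcal F}\{r_F(x)+\lambda\dim F\},\qquad \Psi(x,s)=\min_{F\in\mathcal F}\big[N\log\{s+r_F(x)\}+2\dim F\big].$$

**Lemma 2.1.** Assume (O), and fix any $x\in\mathbb R^k$.

(1) There are members $L=F_0\subsetneq\dots\subsetneq F_h$ of $\mathcal F$ and knots $\infty=\lambda_0>\lambda_1>\dots>\lambda_h>\lambda_{h+1}=0$ such that $F_i$ is the unique minimizer in $\Phi(x,\lambda)$ for $\lambda_{i+1}<\lambda<\lambda_i$. Let $P_i$ be the orthogonal projector onto the span of $F_i$, let $Q_i=P_i-P_{i-1}$, and let $d_i$ be the rank of $Q_i$. Then
$$\pi_{F_i}x=P_ix,\qquad \lambda_i=\|Q_ix\|^2/d_i .$$

(2) There are a subchain $L=G_0\subsetneq\dots\subsetneq G_l$ and knots $\infty=s_0>s_1>\dots>s_l>s_{l+1}=0$ such that $G_i$ is the unique minimizer in $\Psi(x,s)$ for $s_{i+1}<s<s_i$. With $r_i=r_{G_i}(x)$ and $q_i=\exp\{2(\dim G_i-\dim G_{i-1})/N\}$, we have
$$s_i+r_{i-1}=q_i(s_i+r_i). \tag{2.2}$$

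The proof is in Appendix 1. Next, for $\nu\ge5$, put
$$\kappa(z)=\frac18z^{\nu/2-2}\{\nu-2-(\nu-4)z\},\qquad \omega(s)=\frac12+\frac{(\nu-2)\sigma^2}{2s}.$$

**Lemma 2.2.** Whenever the right-hand side converges absolutely,
$$\mathrm E\Big[\frac12\int_0^S(t/S)^{\nu/2-1}g(t)\,dt\Big]=\sigma^2\,\mathrm E[g(S)], \tag{2.3}$$
$$\mathrm E\Big[\int_0^S\kappa(t/S)g(t)\,dt\Big]=\sigma^2\,\mathrm E[\omega(S)g(S)]\qquad(\nu\ge5). \tag{2.4}$$

*Proof.* The density of $S$ is proportional to $s^{\nu/2-1}e^{-s/(2\sigma^2)}$. Exchange the order of integration and use
$$\int_t^\infty e^{-s/(2\sigma^2)}ds=2\sigma^2e^{-t/(2\sigma^2)},$$
$$\int_t^\infty\{(\nu-2)s-(\nu-4)t\}e^{-s/(2\sigma^2)}ds=8\sigma^2t\,\omega(t)e^{-t/(2\sigma^2)}.\qquad\square$$

Identity (2.3) is an integrated form of the chi-squared identity of Efron and Morris (1976).

### 2.3. Estimators after selection

Replacing $F$ by its smallest face containing $\pi_Fx$ does not change the fit. Therefore the fits selected by $C_p$ and AIC are those of the minimizers in $\Phi(X,cS)$ and $\Psi(X,S)$. At such a minimizer, $\hat m_F=\dim F$.

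The function $r_F$ is continuously differentiable, with gradient $2(x-\pi_Fx)$. So $\Phi$ and $\Psi$ are locally Lipschitz. Where they are differentiable, the selected fit satisfies, respectively,
$$\nabla_x\Phi=2(x-\hat\theta),\qquad\text{or}\qquad \partial_s\Psi=1/\hat\sigma^2,\quad \nabla_x\Psi=2(x-\hat\theta)/\hat\sigma^2 . \tag{2.5}$$
In particular, the selected fit is almost surely unique.

We call a risk *estimable* if some statistic has it as its expectation for all $\theta$ and $\sigma$. We call it *nowhere estimable* if this fails even when $\sigma$ is fixed and $\theta$ is confined to an arbitrary non-empty open set. In the latter case it does not help to know that the order restriction is true.

## 3. Risk of the model selected by AIC

In this section $(\hat\theta,\hat\sigma^2)$ is the fit selected by AIC, and $\nu\ge5$. The expectation of $-2$ times the log-likelihood of an independent copy of the data is
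$$R_1=\mathrm E\Big[N\log(2\pi\hat\sigma^2)+\frac{N\sigma^2+\|\hat\theta-\theta\|^2}{\hat\sigma^2}\Big].$$
Let $B_1=R_1-\mathrm E[N\log(2\pi\hat\sigma^2)+N]$ be the bias of the selected fit's $-2$ log-likelihood.

Put $\tau=\partial_s\Psi$ and $a=\nabla_x\Psi$. We have $0<\tau\le N/s$ and $\|a\|\le N/\sqrt s$, so the expectations below are finite. Since $\|X-\hat\theta\|^2\tau=N-S\tau$, expanding $\|\hat\theta-\theta\|^2$ about $X$ gives
$$B_1=\mathrm E\big[(N\sigma^2+\|X-\theta\|^2-S)\tau-\langle X-\theta,a\rangle\big].$$
Integrate by parts in $s$, and then apply Stein's identity to the field $(x-\theta)\Psi(x,s)$. This gives
$$\begin{aligned}\mathrm E[(\|X-\theta\|^2-k\sigma^2)\tau]&=\mathrm E\Big[\Big(\frac1{2\sigma^2}-\frac{\nu-2}{2S}\Big)(\|X-\theta\|^2-k\sigma^2)\Psi\Big]\\&=\mathrm E[\{1-\omega(S)\}\langle X-\theta,a\rangle].\end{aligned}$$
Thus, for every family $\mathcal F$,
$$B_1=\mathrm E[\{(N+k)\sigma^2-S\}\tau]-\mathrm E[\omega(S)\langle X-\theta,a\rangle]. \tag{3.1}$$

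Under (O), both terms can be estimated. Let $m(t)$ and $r(t)$ be the dimension and the value of $r_F(X)$ for the model that AIC would select if $S$ were replaced by $t$. These are the step functions described by Lemma 2.1(2) at $x=X$. Define
$$\begin{aligned}\hat B_1={}&\frac{N(N+k)}2\int_0^S\frac{(t/S)^{\nu/2-1}}{t+r(t)}\,dt-\frac{NS}{S+r(S)}\\&-2N\int_0^S\kappa(t/S)\Big\{\frac{k-m(t)}{t+r(t)}-\frac{2r(t)}{(t+r(t))^2}\Big\}dt\\&+4N\sum_{i:\,0<s_i<S}\kappa(s_i/S)\,\frac{s_i+q_ir_i}{s_i+r_{i-1}} .\end{aligned} \tag{3.2}$$

**Theorem 3.1.** Assume (O) and $\nu\ge5$. Then $\hat B_1$ is bounded, and
$$\hat R_1=N\log(2\pi\hat\sigma^2)+N+\hat B_1$$
is the UMVUE of $R_1$.

The proof is in Appendix 2. If $\mathbb R^k$ is the only candidate, (3.2) reduces to the exact penalty $2N(k+1)/(\nu-2)$ of Sugiura (1978). In the other direction we have the following result, proved in Appendix 3.

**Theorem 3.2.** If $\nu\ge5$ and $\rho>\tanh(1/N)$, then $R_1$ is nowhere estimable.

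## 4. Risk of the model selected by $C_p$

In this section $\hat\theta$ is the fit selected by $C_p$. Let $m$ be the dimension of the selected model, and put $r=\|X-\hat\theta\|^2$. The prediction mean squared error is
$$R_2=N\sigma^2+\mathrm E\|\hat\theta-\theta\|^2=\mathrm E[S+r]+2\,\mathrm E\langle X-\theta,\hat\theta\rangle . \tag{4.1}$$
Inatsu divides this risk by $\sigma^2$. Remark 4.1 explains why we do not.

For a fixed candidate $F$, the UMVUE of the corresponding risk is $S+r_F(X)+2S\hat m_F/\nu$. After selection, one more term is needed. With the knots of Lemma 2.1(1) at $x=X$, put
$$D=\sum_{i:\,0<\lambda_i<cS}(\nu+d_i)\Big(\frac{\lambda_i}{cS}\Big)^{\nu/2}. \tag{4.2}$$
The sum runs over the enlargements of the model that were rejected. Those that were nearly accepted contribute most.

**Theorem 4.1.** Assume (O). For all $\nu\ge1$ and $c>0$, the UMVUE of $R_2$ is
$$\hat R_2=S+r+\frac{2S}{\nu}(m+D).$$

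**Theorem 4.2.** For all $\nu\ge1$ and $c>0$, if $\rho>0$ then $R_2$ is nowhere estimable.

These theorems are proved in Appendices 2 and 3.

**Remark 4.1.** Under (O) with $p\ge1$, the normalized risk $R_2/\sigma^2$ is not estimable. Suppose that $g(X,S)$ were unbiased for it. By (2.3) and completeness,
$$\frac12\int_0^s(t/s)^{\nu/2-1}g(x,t)\,dt=\hat R_2(x,s)\quad\text{almost everywhere.}$$
The left side is continuous in $s$. The right side jumps by $d_i\lambda_i+2s>0$ at $s=\lambda_i/c$, and a knot exists whenever $\langle u_1,x\rangle>0$. This is a contradiction.

**Remark 4.2.** When a risk is nowhere estimable, removing its bias approximately has an unbounded cost, by the argument of Doss and Sethuraman (1989). Fix $\sigma$, and suppose that the biases of a sequence of statistics tend to zero on an open set of $\theta$. Then their variances tend to infinity at every point of that set. Otherwise a subsequence would have a weak $L^2$ limit. That limit would be unbiased, because the likelihood ratios are square integrable.

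In the estimable case, the cost can be computed.

**Theorem 4.3.** Assume (O). Keep $\mathcal F$, the inner product, $\theta$ and $\sigma$ fixed in (2.1), and let $\nu\to\infty$ with $c\nu\to\gamma\in(0,\infty)$. Then the search degrees of freedom $\sigma^{-2}\mathrm E\langle X-\theta,\hat\theta\rangle-\mathrm E[m]$ converge to a finite limit $\delta\ge0$, and
$$\mathrm{Var}(\hat R_2)=2\nu\sigma^4(1+\delta)+o(\nu).$$

The proof is in Appendix 4. In ANOVA, this limit corresponds to multiplying all sample sizes by $t\to\infty$ and dividing $\theta$ by $\sqrt t$.

For a fixed candidate, the UMVUE has variance $2\nu\sigma^4+o(\nu)$. Selection therefore inflates the least attainable variance by the factor $1+\delta$. When $\delta>0$ and $\nu$ is large, the biased estimator that omits $D$ has smaller mean squared error than every unbiased estimator.

## 5. Orders that admit unbiased estimation

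### 5.1. Classification

**Theorem 5.1.** Let $\mathcal F$ be the family of faces of the cone of a partial order on $\{1,\dots,k\}$, with arbitrary sample sizes. For the statements about $R_1$, assume $\nu\ge5$.

(1) If every connected component of the order is a single point, a TO or a reversed TO, then $\hat R_1$ and $\hat R_2$ are the UMVUEs of $R_1$ and $R_2$.

(2) For every other order, both $R_1$ and $R_2$ are nowhere estimable.

In particular, case (2) contains the simple order $\theta_1\le\dots\le\theta_k$ for every $k\ge3$.

*Proof.* We show that $\rho\le0$ in case (1) and that $\rho\ge1/(N-1)$ in case (2). Since $1/(N-1)>\tanh(1/N)$, the result then follows from Sections 3 and 4. Generators from different components are orthogonal. So we consider one component, with at least two points and total sample size $M\le N$.

We use the standard description of the cone of a connected order (Stanley, 1986; Postnikov *et al.*, 2008). Its facets correspond to the cover relations. Its generators are the centered and normalized indicators of the upper sets $U$ such that $U$ and $U^c$ are both non-empty and connected. Call these sets *cuts*.

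Write $n_U=\sum_{i\in U}n_i$. The centered indicators of $U$ and $V$ have inner product $n_{U\cap V}-n_Un_V/M$. This is negative if $U\cap V=\emptyset$ or $U^c\cap V^c=\emptyset$. If $U\subsetneq V$, the normalized inner product is
$$\Big\{\frac{n_U(M-n_V)}{(M-n_U)\,n_V}\Big\}^{1/2}\ge\frac1{M-1}\ge\frac1{N-1}. \tag{5.1}$$
For a TO, the cuts are the single treatments. For a reversed TO, they are the complements of single treatments. This proves (1).

For (2), it suffices to show that a component with no strictly nested pair of cuts is a TO or a reversed TO. Suppose first that two distinct cuts satisfy $U\cap V\neq\emptyset$ and $U^c\cap V^c\ne\emptyset$. Let $W$ be a connected component of $U\cap V$. It is an upper set. The set $U^c\cup V^c$ is connected, and every other component of $U\cap V$ is adjacent to it. Hence $W^c$ is connected. So $W$ is a cut strictly inside $U$ or $V$, a contradiction.

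It follows that the generators are pairwise obtuse, and hence linearly independent. The cone modulo constants is then simplicial. Counting facets shows that the Hasse diagram has one edge fewer than it has vertices, so it is a tree. Deleting any edge gives a cut, namely the side containing its upper end.

Two consecutive covers $i\prec j\prec i'$ would give nested cuts. So would the outer edges of a path $i\prec j\succ i'\prec j'$ of covers. Hence the diagram has no directed path with two edges and no path with three edges. It is therefore a star whose center is the least or the greatest element. $\square$

The same theorems settle three other selection problems.

**Corollary 5.2.**

(1) For the faces of any polyhedral cone, $R_2$ is estimable if and only if no two generators form an acute angle.

(2) Consider all-subsets selection by $C_p$ in a normal linear regression of full rank with $\nu\ge1$. Then $R_2$ is estimable if and only if the optional regressors are pairwise orthogonal after the compulsory ones are projected out.

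(3) Let $k\ge3$, and let the candidates be the equal-means model together with Inatsu's whole list, in which the groups are pooled into arbitrary blocks before the TO is imposed. Then $R_2$ is nowhere estimable, and so is $R_1$ if $\nu\ge5$.

*Proof.* Part (1) follows from Theorems 4.1 and 4.2.

For (2), let $L$ be the span of the compulsory regressors. Split each subset model into cones according to the signs of its optional coefficients. This does not change the selected fit. The generators are the normalized residual regressors, with both signs. Hence (O) holds for an orthogonal design, and $\rho>0$ otherwise.

In (3), the centered indicators of $\{2\}$ and $\{2,3\}$ both give generators, and (5.1) applies. $\square$

### 5.2. Numerical example

For the TO, one need not examine all $2^{k-1}$ candidates. If the control level is fixed at $b$, it is optimal in $\Phi(x,\lambda)$ to pool treatment $j$ with the control when $x_j-(\lambda/n_j)^{1/2}\le b$. So only $k$ sets $J$ need be compared for each $\lambda$. When the treatments have equal sample sizes, these sets do not depend on $\lambda$.

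Take $k=4$, $n_i=3$ and $X=(0,1,2,2)'$. Then $\nu=8$, and $\mathrm{TO}C_p$ has $c=1/3$. The best models of dimensions $1,2,3,4$ have $r=8.25,\ 6,\ 1.5,\ 0$. The path skips dimension 2, with $(\lambda_1,d_1)=(3.375,2)$ and $(\lambda_2,d_2)=(1.5,1)$. Table 5.1 evaluates Theorem 4.1 for three values of $S$.

Table 5.1 Estimates of $R_2$ after selection by $\mathrm{TO}C_p$

| $S$ | selected $J$ | $m$ | $D$ | estimate without $D$ | $\hat R_2$ |
|---|---|---|---|---|---|
| 3 | $\{1\}$ | 4 | 0 | 6.00 | 6.00 |
| 6 | $\{1,2\}$ | 3 | 2.848 | 12.00 | 16.27 |
| 12 | $\{1,2,3,4\}$ | 1 | 5.246 | 23.25 | 38.99 |

## 6. Conclusion

When AIC or $C_p$ chooses which treatments equal the control under the TO, the risk of the whole procedure has an explicit UMVUE (for AIC, provided $\nu\ge5$). Apart from the reversed TO, no other connected order has this property. It is also lost if treatments may be pooled with one another, or if the prediction error is divided by $\sigma^2$.

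For AIC and general cones, we have not decided the range $0<\rho\le\tanh(1/N)$. This range does not occur for order restrictions.

## Appendix 1: Proof of Lemma 2.1

The first step is the submodularity of non-negative least squares with an M-matrix (Atamtürk and Gómez, 2018; Bunton and Tabuada, 2021). The second is the monotonicity argument of Topkis (1978). We include both proofs.

*Part (1).* Under (O), each member of $\mathcal F$ has linearly independent generators. So the members are exactly the cones $F_A$ with $\{u_j:j\in A\}$ independent, and $\dim F_A=\dim L+|A|$.

For arbitrary $A$, put $g(A)=r_{F_A}(x)$. By Carathéodory's theorem, every minimizer of $g(A)+\lambda|A|$ is independent. These minimizers therefore correspond to the minimizers in $\Phi(x,\lambda)$.

Let $f(\beta)=\|x-\pi_Lx-\sum\beta_ju_j\|^2$ for $\beta\in\mathbb R^p_+$. Then
$$f(\beta\vee\beta')+f(\beta\wedge\beta')-f(\beta)-f(\beta')=2\sum_{i,j}(\beta_i-\beta_i')_+(\beta_j'-\beta_j)_+\langle u_i,u_j\rangle\le0,$$
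because the terms with $i=j$ vanish. Taking the optimal coefficients for $A$ and $B$ gives
$$g(A\cup B)+g(A\cap B)\le g(A)+g(B).$$

Let $A$ be optimal at $\lambda$, and let $B$ be optimal at $\lambda'<\lambda$. Comparing $A$ with $A\cap B$, and $B$ with $A\cup B$, gives
$$0\ge\{g(A\cap B)-g(A)\}+\{g(A\cup B)-g(B)\}\ge(\lambda-\lambda')|A\setminus B|.$$
Hence $A\subset B$.

The function $\Phi(x,\cdot)$ is concave and piecewise linear. A minimizer at an interior point of a linear piece is a minimizer on the whole piece. Two such minimizers contain each other, so they coincide. This gives the chain, which starts at $L$.

The point $\pi_{F_i}x$ lies in the relative interior of $F_i$, since otherwise a smaller face would do better. Thus $\pi_{F_i}x=P_ix$. Continuity of $\Phi$ at $\lambda_i$ now gives $d_i\lambda_i=r_{F_{i-1}}(x)-r_{F_i}(x)=\|Q_ix\|^2$.

*Part (2).* Let $F$ be a minimizer in $\Psi(x,s)$, and put $\lambda=2(s+r_F)/N$. For every $G\in\mathcal F$,
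$$0\le N\log\frac{s+r_G}{s+r_F}+2(\dim G-\dim F)\le\frac N{s+r_F}\{r_G-r_F+\lambda(\dim G-\dim F)\}.$$
The second inequality is strict if $r_G\ne r_F$. So $F$ is a minimizer in $\Phi(x,\lambda)$, and all such minimizers have the same residual. Hence $\lambda$ is not a knot, and $F$ belongs to the chain of part (1).

It follows that $e^{\Psi(x,s)/N}$ is the minimum of the lines $s\mapsto e^{2\dim F_i/N}\{s+r_{F_i}(x)\}$. These lines have distinct slopes. The pieces of their lower envelope give the subchain, and their intersections give (2.2). $\square$

## Appendix 2: Proofs of Theorems 3.1 and 4.1

We use a standard fact about continuous selections.

**Lemma A.** Let $H:\mathbb R^k\to\mathbb R^k$ be continuous. Suppose that at each point it equals one of finitely many locally Lipschitz maps $H^\Gamma$. Then $H$ is locally Lipschitz, and its derivative equals that of $H^\Gamma$ almost everywhere on $\{H=H^\Gamma\}$.

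*Proof.* Let $K$ be a common Lipschitz constant of the $H^\Gamma$ on an open ball, and fix $x$ in the ball. By continuity, for $y$ near $x$, any $H^\Gamma$ that agrees with $H$ at $y$ also agrees with it at $x$. Thus $\|H(y)-H(x)\|\le K\|y-x\|$ for $y$ near $x$. Applying this along segments shows that $H$ is $K$-Lipschitz on the ball. Finally, the derivative of a Lipschitz map vanishes almost everywhere on its zero set. $\square$

*Proof of Theorem 4.1.* Write $\hat\theta(x,\lambda)$ for the fit of the minimizer in $\Phi(x,\lambda)$. Fix $s>0$, and define
$$H_2(x,s)=\frac12\int_0^s(t/s)^{\nu/2-1}\hat\theta(x,ct)\,dt .$$
For *every* $x$, the minimizer is unique for all but finitely many $t$. For those $t$ where it is unique, $\hat\theta(\cdot,ct)$ is continuous at $x$. Since $\|\hat\theta\|\le\|x\|$, dominated convergence shows that $H_2(\cdot,s)$ is continuous.

By Lemma 2.1(1), $\hat\theta(x,\lambda)=P_0x+\sum_iQ_ix\,1_{\{\lambda<\lambda_i\}}$ for $\lambda$ not a knot. Hence
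$$H_2(x,s)=\frac s\nu\Big[P_0x+\sum_{i=1}^hQ_ix\,\min\Big\{1,\Big(\frac{\|Q_ix\|^2}{d_ics}\Big)^{\nu/2}\Big\}\Big].$$
For each fixed chain, the right side is a Lipschitz function of $x$, and there are finitely many chains. So Lemma A applies. Since $\operatorname{div}(\|Q_ix\|^\nu Q_ix)=(\nu+d_i)\|Q_ix\|^\nu$, we obtain
$$\operatorname{div}H_2=(s/\nu)(m+D)\quad\text{almost everywhere.}$$
Identity (2.3) and Stein's identity now give
$$\mathrm E\langle X-\theta,\hat\theta\rangle=\sigma^{-2}\mathrm E\langle X-\theta,H_2(X,S)\rangle=\mathrm E[S(m+D)/\nu]. \tag{A.1}$$
By (4.1), $\hat R_2$ is unbiased. It has finite variance because $r\le\|X\|^2$ and $D\le k(\nu+k)$. The Lehmann–Scheffé theorem completes the proof. $\square$

*Proof of Theorem 3.1.* Fix $s>0$, and define
$$H_1(x,s)=\int_0^s\kappa(t/s)\,a(x,t)\,dt,$$
where $a$ is computed from the minimizer as in (2.5). We have $\|a\|\le Nt^{-1/2}$, and $\kappa(t/s)t^{-1/2}$ is bounded on $(0,s)$ because $\nu\ge5$. As above, Lemma 2.1(2) shows that $H_1(\cdot,s)$ is continuous.

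Take any chain $\Gamma$: $L=G_0\subsetneq\dots\subsetneq G_l$ in $\mathcal F$. Let $e_i(x)$ be the component of $x$ orthogonal to the span of $G_i$. Put
$$r_i=\|e_i\|^2,\qquad a_i=\frac{2Ne_i}{t+r_i},\qquad s_i=\frac{r_{i-1}-q_ir_i}{q_i-1},\qquad t_i=\min\{s,\max(0,s_i)\},$$
$$H^\Gamma(x)=\int_0^s\kappa(t/s)\,a_0\,dt+\sum_{i=1}^l\int_0^{t_i(x)}\kappa(t/s)(a_i-a_{i-1})\,dt .$$
The $x$-derivative of $a_i$ has norm at most $2N/t$, and $\kappa(t/s)/t$ is integrable. So $H^\Gamma$ is locally Lipschitz, with a derivative of at most linear growth. Moreover $H_1(x,s)=H^\Gamma(x)$ when $\Gamma$ is the chain of Lemma 2.1(2) at $x$. Lemma A therefore gives, for almost every $x$,
$$\operatorname{div}H_1=\int_0^s\kappa(t/s)\operatorname{div}a_{i(t)}\,dt+\sum_{0<s_i<s}\kappa(s_i/s)\,\langle\nabla s_i,a_i-a_{i-1}\rangle\big|_{t=s_i},$$
where $G_{i(t)}$ is the model selected at $t$.

For the integral, direct differentiation gives
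$$\operatorname{div}a_i=2N\Big\{\frac{k-\dim G_i}{t+r_i}-\frac{2r_i}{(t+r_i)^2}\Big\}.$$
For the sum, put $v=e_{i-1}-e_i$ and $w=v-(q_i-1)e_i$. Then $v\perp e_i$, and (2.2) gives $\|v\|^2=(q_i-1)(s_i+r_i)$. Hence
$$\nabla s_i=\frac{2w}{q_i-1},\qquad (a_i-a_{i-1})\big|_{t=s_i}=-\frac{2Nw}{s_i+r_{i-1}},\qquad \|w\|^2=(q_i-1)(s_i+q_ir_i).$$
The inner product in the sum is thus $-4N(s_i+q_ir_i)/(s_i+r_{i-1})$. So the last two lines of (3.2) equal $-\operatorname{div}H_1(X,S)$.

By (2.4) and Stein's identity, $\mathrm E[\operatorname{div}H_1]=\mathrm E[\omega(S)\langle X-\theta,a\rangle]$. By (2.3), the first line of (3.2) has expectation $\mathrm E[\{(N+k)\sigma^2-S\}\tau]$. Hence $\mathrm E[\hat B_1]=B_1$ by (3.1).

The first line of (3.2) is bounded because $r(t)\ge0$. The second is bounded by $2N(k+2)\int_0^1\kappa(z)z^{-1}dz$. In the third, there are at most $k$ terms, $\kappa$ is bounded, and each ratio is at most one by (2.2). Since $\log\hat\sigma^2$ has finite variance, the Lehmann–Scheffé theorem applies. $\square$

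## Appendix 3: Proofs of Theorems 3.2 and 4.2

Throughout this appendix $\sigma$ is fixed. Recall that the distributional Laplacian of a convex function is a non-negative measure.

**Lemma B.** Let $\Omega$ be convex on $\mathbb R^k$, with $\|\nabla\Omega(x)\|=O(1+\|x\|)$. Suppose that $\mathrm E\langle X-\theta,\nabla\Omega(X)\rangle$ is the expectation of a statistic for all $\theta$ in a non-empty open set. Then the measure $\Delta\Omega$ is absolutely continuous.

*Proof.* Put $g=\nabla\Omega$. Conditioning the statistic on $X$ gives a function $b$ with $\mathrm E[b(X)]=\sigma^{-2}\mathrm E\langle X-\theta,g(X)\rangle$ on the open set. Fix $\theta_0$ in that set, and let $\varphi$ be the density of $X$ at $\theta_0$. Taking $\theta=\theta_0+\sigma^2z$, we obtain, for all small real $z$,
$$\int e^{\langle z,x\rangle}b\varphi\,dx=\int e^{\langle z,x\rangle}\langle\sigma^{-2}(x-\theta_0)-z,\ g\rangle\,\varphi\,dx .$$
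Both sides are analytic in a tube around the imaginary subspace, so the identity also holds for imaginary $z$. By uniqueness of Fourier transforms,
$$b\varphi=\sigma^{-2}\langle x-\theta_0,g\rangle\varphi+\operatorname{div}(g\varphi)=\varphi\operatorname{div}g$$
as distributions. Hence $\Delta\Omega=b$, which is locally integrable. $\square$

We prove both theorems in three steps.

*Step 1: reduction to a convex function.* For $C_p$, put
$$f(x,s)=\tfrac12\{\|x\|^2-\Phi(x,cs)\}.$$
This is convex in $x$, being a maximum of affine functions. For AIC, put
$$f(x,s)=\omega(s)\{N\|x\|^2/s-\Psi(x,s)\}.$$
This is convex in $x$ because $N\|x\|^2/s-N\log(s+\|x-y\|^2)$ is convex for every $y$.

Let $\Omega(x)=\mathrm E[f(x,S)]$. It is finite and convex, and its gradient has at most linear growth. In the AIC case this uses $\nu\ge5$.

By (2.5) and (4.1), $R_2$ differs from $2\,\mathrm E\langle X-\theta,\nabla\Omega(X)\rangle$ by the expectation of a statistic. By (3.1), $R_1$ differs from $\mathrm E\langle X-\theta,\nabla\Omega(X)\rangle$ by the expectation of a statistic, which may depend on the fixed $\sigma$. By Lemma B, it suffices to show that $\Delta\Omega$ gives positive mass to a hyperplane.

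*Step 2: two models of equal dimension change places.* Choose distinct generators $u,v$ with $\langle u,v\rangle=\rho\in(0,1)$, and put $x_0=u+v$. At $x_0$, the model $L$ has residual $2(1+\rho)$. The models $L+\mathbb R_+u$ and $L+\mathbb R_+v$ both have residual $1-\rho^2$. Any other generator $w$ satisfies $\langle w,x_0\rangle\le2\rho<1+\rho$, so its model has a strictly larger residual. All remaining models have dimension at least $\dim L+2$ and residual at least zero.

For $C_p$, the two models generated by $u$ and $v$ are therefore strictly better than all others when
$$1-\rho^2<cs<(1+\rho)^2 .$$
This interval is non-empty because $\rho>0$.

For AIC, put $q=e^{2/N}$. The same conclusion holds when
$$1-\rho^2<(q-1)s<2(1+\rho)-q(1-\rho^2).$$
This interval is non-empty exactly when $\rho>(q-1)/(q+1)=\tanh(1/N)$.

In either case, continuity gives an open ball $U$ around $x_0$ and a compact interval $T\subset(0,\infty)$ of positive length such that only these two models can be optimal on $U\times T$. We may also assume that $\langle u,x\rangle$ and $\langle v,x\rangle$ are positive on $U$.

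*Step 3: the singular part.* On $U\times T$, the residual for $u$ is $\|x-\pi_Lx\|^2-\langle u,x\rangle^2$, and likewise for $v$. Hence
$$f(x,s)=\max\{\chi(x,s,\langle u,x\rangle^2),\ \chi(x,s,\langle v,x\rangle^2)\},$$
where $\chi$ is smooth and its derivative $\chi'$ in the last argument is positive. For all $s\in T$, the two branches meet on the same hyperplane $Z=\{x:\langle u-v,x\rangle=0\}$.

Let $\Omega_T(x)=\mathrm E[f(x,S)1_{\{S\in T\}}]$. In $U$, this function is continuous, and it is smooth up to $Z$ on either side. Its derivative in the direction $u-v$ jumps across $Z$ by
$$2\langle u,x\rangle\,\|u-v\|^2\,\mathrm E[\chi'\,1_{\{S\in T\}}]>0 .$$
Thus $\Delta\Omega_T(U\cap Z)>0$. The remainder $\Omega-\Omega_T$ is convex, so its Laplacian is non-negative and cannot cancel this mass. Therefore $\Delta\Omega(U\cap Z)>0$. $\square$

## Appendix 4: Proof of Theorem 4.3

The knots are homogeneous: $\lambda_i(tx)=t^2\lambda_i(x)$ for $t>0$. Let $\varphi$ be the density of $X$. In polar coordinates, for any $g\ge0$,
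$$\mathrm E\sum_{i=1}^hg(\lambda_i)=\int_0^\infty g(\lambda)\zeta(\lambda)\frac{d\lambda}\lambda,\qquad \zeta(\lambda)=\frac12\int_{\|w\|=1}\sum_it_i^k\varphi(t_iw)\,dw,$$
where $t_i=\{\lambda/\lambda_i(w)\}^{1/2}$. The function $t^k\varphi(tw)$ is bounded, and the sum has at most $k$ terms. So $\zeta$ is bounded and continuous. Put $\delta=2\zeta(\gamma\sigma^2)$.

For $b=1,2$, we have
$$\nu\,\mathrm E\Big[\sum_{0<\lambda_i<cS}\Big(\frac{\lambda_i}{cS}\Big)^{b\nu/2}\,\Big|\,S\Big]=\nu\int_0^1z^{b\nu/2-1}\zeta(cSz)\,dz .$$
This is uniformly bounded. It tends to $\delta/b$ in probability, because $cS\to\gamma\sigma^2$. Since $d_i\le k$, it follows that $\mathrm E[D\mid S]\to\delta$ boundedly in probability. In the same way, the diagonal terms of $\nu^{-1}\mathrm E[D^2\mid S]$ tend boundedly to $\delta/2$.

For the off-diagonal terms, note that $Q_iQ_j=0$ when $i\ne j$. Their sum is at most a sum of $\xi_Q\xi_{Q'}$ over a fixed finite set of pairs of mutually orthogonal non-zero projectors. Here
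$$\xi_Q=(\nu+k)\Big(\frac{\|QX\|^2}{dcS}\Big)^{\nu/2}1_{\{\|QX\|^2<dcS\}},\qquad d=\operatorname{rank}Q .$$
Given $S$, the two factors are independent. Each has bounded conditional mean, because $\log\|QX\|^2$ has a bounded density. The off-diagonal terms therefore contribute $O(1)$ to $\mathrm E[D^2\mid S]$.

By (A.1), the search degrees of freedom equal
$$\mathrm E\Big[\Big(\frac S{\nu\sigma^2}-1\Big)m\Big]+\mathrm E\Big[\frac{SD}{\nu\sigma^2}\Big],$$
which tends to $\delta$.

Finally, write $\hat R_2=S+2SD/\nu+W$, where $W=r+2Sm/\nu$ has bounded second moment. The estimates above give
$$\mathrm{Var}(S)=2\nu\sigma^4,\qquad \mathrm{Var}(2SD/\nu)=2\nu\sigma^4\delta+o(\nu).$$
Conditioning on $S$ shows that $\mathrm{Cov}(S,2SD/\nu)=O(\nu^{1/2})$. The covariances with $W$ are $O(\nu^{1/2})$ by the Cauchy–Schwarz inequality. Adding these terms proves the theorem. $\square$

## References

Anraku, K. (1999). An information criterion for parameters under a simple order restriction. *Biometrika*, **86**, 141–152.

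Atamtürk, A. and Gómez, A. (2018). Strong formulations for quadratic optimization with M-matrices and indicator variables. *Math. Program.*, **170**, 141–176.

Breiman, L. (1992). The little bootstrap and other methods for dimensionality selection in regression: X-fixed prediction error. *J. Amer. Statist. Assoc.*, **87**, 738–754.

Bunton, J. and Tabuada, P. (2021). Joint continuous and discrete model selection via submodularity. arXiv:2102.09029.

Deledalle, C.-A., Peyré, G. and Fadili, J. (2013). Stein consistent risk estimator (SCORE) for hard thresholding. arXiv:1301.5874.

Doss, H. and Sethuraman, J. (1989). The price of bias reduction when there is no unbiased estimate. *Ann. Statist.*, **17**, 440–442.

Efron, B. and Morris, C. (1976). Families of minimax estimators of the mean of a multivariate normal distribution. *Ann. Statist.*, **4**, 11–21.

Inatsu, Y. (n.d.). Model selection criteria for ANOVA model with a tree order restriction. Manuscript, Hiroshima University.

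Kato, K. (2009). On the degrees of freedom in shrinkage estimation. *J. Multivariate Anal.*, **100**, 1338–1352.

Meyer, M. and Woodroofe, M. (2000). On the degrees of freedom in shape-restricted regression. *Ann. Statist.*, **28**, 1083–1104.

Mikkelsen, F. R. and Hansen, N. R. (2018). Degrees of freedom for piecewise Lipschitz estimators. *Ann. Inst. Henri Poincaré Probab. Stat.*, **54**, 819–841.

Oliveira, N. L., Lei, J. and Tibshirani, R. J. (2021). Unbiased risk estimation in the normal means problem via coupled bootstrap techniques. arXiv:2111.09447.

Postnikov, A., Reiner, V. and Williams, L. (2008). Faces of generalized permutohedra. *Doc. Math.*, **13**, 207–273.

Robertson, T., Wright, F. T. and Dykstra, R. L. (1988). *Order Restricted Statistical Inference.* Wiley.

Shah, S. and Li, Y. (2026). Holdout best-of-$N$: Unbiased evaluation and its cost. arXiv:2610.08719.

Stanley, R. P. (1986). Two poset polytopes. *Discrete Comput. Geom.*, **1**, 9–23.

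Stein, C. M. (1981). Estimation of the mean of a multivariate normal distribution. *Ann. Statist.*, **9**, 1135–1151.

Sugiura, N. (1978). Further analysis of the data by Akaike's information criterion and the finite corrections. *Comm. Statist. Theory Methods*, **7**, 13–26.

Tian, X. (2020). Prediction error after model search. *Ann. Statist.*, **48**, 763–784.

Tibshirani, R. J. (2015). Degrees of freedom and model search. *Statist. Sinica*, **25**, 1265–1296.

Tibshirani, R. J. and Rosset, S. (2019). Excess optimism: How biased is the apparent error of an estimator tuned by SURE? *J. Amer. Statist. Assoc.*, **114**, 697–712.

Topkis, D. M. (1978). Minimizing a submodular function on a lattice. *Oper. Res.*, **26**, 305–321.
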